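# The rigid states that a coherent Ising machine can reach: a sharp Maxwell rule for Lipschitz algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replica theory predicts that the glassy ground states of the coherent Ising machine (CIM) with Sherrington–Kirkpatrick couplings become rigid when the effective gain $a+\chi$, the laser gain plus the susceptibility, turns positive. The machine is not known to reach these states, yet simulations follow the same criterion. We ask whether any dynamics could do otherwise. We consider algorithms that are Lipschitz in the couplings, including the CIM for times $o(\log N)$, with a ferromagnetic bias $J_0\ge0$. Rigidity means a gap in the limiting Hessian spectrum, with limits taken along subsequences. We prove that every rigid stationary state reached in this way is of one of two kinds. Either $a+\chi<0$ and the state is replica symmetric, or $a+\chi>0$ and the gap in its spin distribution is no wider than Maxwell's construction allows. Hence no gapped state is reachable when $J_0\le1$ and $-2\le a\le-1$. For every $J_0$, an interval of effective gains separates the two kinds. Conversely, for every $a\ge0$ the Lipschitz algorithms of lowest energy end in a rigid state whose spin gap is exactly $(-\sqrt{a+\chi},\sqrt{a+\chi})$.

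## I. Marginal stability and analog computing

The coherent Ising machine [1] relaxes $N$ binary variables to soft spins and lets them descend an energy landscape while a laser gain $a$ is raised. Its progress depends on the curvature it meets. Soft modes let the spins rearrange, whereas a gapped Hessian holds them in place.

For Sherrington–Kirkpatrick (SK) couplings, Yamamura, Mabuchi and Ganguli [2] found by the replica method that the global minima are soft at intermediate gain and rigid at large gain. Ghimenti, Sriram, Yamamura, Mabuchi and Ganguli [3] added a ferromagnetic bias toward a hidden configuration. They located the transition at the gain where an effective single-spin energy stops being convex. They also observed numerically that the annealed machine freezes close to this line, although the line is computed for global minima. Related dynamical mean field calculations appear in [4]. Folena and Urbani [5] gave a replica description of the two excitations involved, soft modes and nearly degenerate double wells, in a similar model.

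We ask whether this agreement is forced. *Could another schedule, or another algorithm, become rigid while the effective energy is still convex? Could it open a wider gap in the spin distribution than replica theory gives for the ground state?*

It is widely believed that glassy dynamics finds only marginally stable states [6], possibly for computational reasons [7]. The closest rigorous results are those of Huang and Sellke [8]. They show that polynomials of degree $o(N)$ cannot find Ising SK configurations in which every flip has a cost bounded below. They also show that Langevin dynamics of zero-field spherical models does not find gapped minima in bounded time; see also [9]. Each of these models has only one of the two excitations. The CIM has both, and we know of no earlier theorem on the states reachable in such a model.

We answer both questions in the negative for Lipschitz algorithms. We also show that the obstruction is exact: a glassy state with a gapped Hessian *is* reachable, and it attains our bound. For $J_0\le1$ the outcome is as follows.

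| Gain | Reachable rigid states |
|---|---|
| $a<-2$ | only the origin |
| $-2\le a\le-1$ | none |
| $-1<a<0$ | only states with bistable spins; existence is left open |
| $a\ge0$ | only states with bistable spins, and these exist |

Section II defines the model and Sec. III states the results. Section IV describes the Hessian. Section V proves the obstruction, Sec. VI proves that it is attained, and Sec. VII applies it to annealing. Technical proofs are in the appendices.

## II. Model

Let $W$ be a symmetric Gaussian matrix with independent centered entries on and above the diagonal, with $\mathbb E W_{ij}^2=(1+\delta_{ij})/N$. The couplings are $J=W+J_0\mathbf 1\mathbf 1^T/N$, with $J_0\ge0$. We write $\langle v,w\rangle=N^{-1}\sum_iv_iw_i$, $\|v\|_p^p=N^{-1}\sum_i|v_i|^p$ and $\|v\|=\|v\|_2$. Functions act on vectors coordinatewise. The energy per spin is

$$e(x)=\frac1N\sum_iV(x_i)-\frac12\langle x,Jx\rangle,\qquad V(u)=\frac{u^4}{4}-\frac{au^2}{2}.$$

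With $f=V'$, the gradient and Hessian of $Ne$ are

$$F(x)=f(x)-Jx,\qquad H(x)=\operatorname{diag}f'(x)-J .$$

The machine follows $\dot x=-F(x)$.

Throughout, $N$ runs along an infinite set of sizes, and we pass to subsequences freely. We use two standard facts. First, $\mathbb P(\|W\|_{\rm op}>3)\le e^{-cN}$. Second, if $\Phi$ is $L$-Lipschitz in the Frobenius norm, then

$$\mathbb P\big(\Phi(W)-\mathbb E\Phi(W)>t\big)\le e^{-Nt^2/4L^2}.\tag{1}$$

Fix $\gamma\in[0,1/2)$. A **Lipschitz algorithm** (compare [10]) is a sequence of maps $W\mapsto x(W)\in\mathbb R^N$ such that, on a set of probability tending to one,

$$\|x(W)\|\le C,\qquad \|x(W)-x(W')\|\le N^{\gamma+o(1)}\|W-W'\|_F .$$

By Kirszbraun's extension theorem and projection onto a ball, we may assume these bounds everywhere. The algorithm may know the hidden direction $\mathbf 1$. Randomized algorithms are covered by fixing the seed.

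By (1), overlaps between outputs on correlated copies of $W$ concentrate. So do averages of Lipschitz functions of the spins. The spin distribution $N^{-1}\sum_i\delta_{x_i}$ therefore has deterministic subsequential limits in probability.

A law $\mu$ is a **reachable state** at gain $a$ if it is such a limit for a Lipschitz algorithm with $\|F(x)\|\to0$ in probability. We write $\Sigma$ for its support, $m$ for its mean and $q$ for its second moment. When $\|W\|_{\rm op}\le3$ and $\|F(x)\|\le1$, pairing $F(x)$ with $x$ and then using $x^3=F(x)+ax+Jx$ gives

$$\|x\|^4\le(a+3+J_0)\|x\|^2+\|F(x)\|\,\|x\|,\qquad \|x\|_6\le C.\tag{2}$$

Moments of order below six thus converge.

For $z$ in the upper half-plane $\mathbb C_+$, Pastur's equation

$$s(z)=\int\frac{d\mu(u)}{f'(u)-z-s(z)}\tag{3}$$

has exactly one solution in $\mathbb C_+$. It equals $\int(\lambda-z)^{-1}d\rho(\lambda)$ for a probability measure $\rho$ [13,14]. Lemma 4 shows that $\rho$ is the limiting spectrum of $H(x)$. We call $\mu$

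- **stable** if $\rho([0,\infty))=1$,
- **rigid** if $\operatorname{supp}\rho\subset(0,\infty)$,
- **soft** if $0\in\operatorname{supp}\rho$.

These notions ignore $o(N)$ outlying eigenvalues. For a stable state, set

$$\chi=\int\frac{d\rho(\lambda)}{\lambda},\qquad a_{\rm eff}=a+\chi,\qquad y(u)=u^3-a_{\rm eff}u .$$

The susceptibility $\chi$ is the quantity $\Delta\tilde q$ of [3].

## III. Heuristics and phase diagram for reachable states

Once the reaction of the other spins is included, a spin in a cavity field $y$ feels the energy $u^4/4-a_{\rm eff}u^2/2-yu$. A spin at rest at $u$ therefore has cavity field $y(u)$.

Suppose the state is rigid and $y$ is strictly increasing on the values that the spins take. A small change of $W$ can then neither move the state along a soft mode nor carry spins between wells. The algorithm must follow linear response, and this makes the cavity field Gaussian. But a Gaussian field takes every real value, which leaves no room for a gap in the spin distribution. The first theorem makes this argument precise.

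**Theorem 1.** *Let $J_0\ge0$ and $a\in\mathbb R$, and let $\mu$ be a reachable rigid state. Exactly one of the following holds.*

*(i) Replica symmetry. Under $\mu$ the field $y$ is Gaussian with mean $J_0m$ and variance $q$, and*

$$a_{\rm eff}\le-b_0,\qquad b_0=\frac{e^{-(J_0+1)^2}}{128\pi(J_0+3)}.$$

*Moreover, either $\mu=\delta_0$ and $a<-2$, or $J_0>1$ and $m\ne0$.*

*(ii) Bistable spins. We have $a_{\rm eff}>0$ and $a>-1$. The support $\Sigma$ has a bounded gap $(x_-,x_+)$ containing $0$, and*

$$(x_+-x_-)^2+3(x_++x_-)^2\le4a_{\rm eff}.\tag{4}$$

Maxwell's construction puts each spin in the lower of its two wells. It excludes exactly the interval $(-\sqrt{a_{\rm eff}},\sqrt{a_{\rm eff}})$, and (4) says that no reachable gap is wider. In case (ii), the spins at one edge of the gap therefore sit in a well that is no lower than the other well.

The bound $a_{\rm eff}\le-b_0$ uses only the replica symmetric equations and their stability condition. It therefore amends the phase diagram of [3], in which for large $J_0$ the ferromagnet stays stable up to $a_{\rm eff}=0$ and passes directly into the rigid glass. Stability is in fact lost strictly earlier, for every $J_0$. The margin $b_0$ is very small at large $J_0$, which may explain why it is not seen numerically.

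Let $e_{\rm alg}$ be the infimum of the numbers $E$ for which some Lipschitz algorithm has $\limsup\mathbb P(e(x)\le E)>0$. A state is **optimal** if it is reached by an algorithm with $e(x)\to e_{\rm alg}$ in probability.

**Theorem 2.** *Optimal states exist for all $a$ and all $J_0\ge0$. Every optimal state is stable and satisfies $u^2\ge a_{\rm eff}$ on $\Sigma$. It is rigid if $2a+\chi>0$, and in particular if $a\ge0$. Almost surely, the same properties hold for every subsequential limit of the spin distributions of global minima.*

*For an optimal state with $2a+\chi>0$, the bound (4) is attained: $x_+=-x_-=\sqrt{a_{\rm eff}}$.*

**Corollary 3.** *Let $J_0\le1$. Every state reachable at a gain $a\in[-2,-1]$ is soft. Moreover, for each $g>0$ there is $\varepsilon>0$ with the following properties.*

*(a) For every such $a$ and every Lipschitz algorithm, the probability that $\|F(x)\|\le\varepsilon$ and $H(x)$ has fewer than $\varepsilon N$ eigenvalues in $[-g,g]$ tends to zero.*

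*(b) Anneal the CIM from a fixed gain $a(0)\le-2$ and a deterministic initial state with $\|x(0)\|_4\le C$, at a constant rate with $1/\log N\ll\dot a\ll1$. Then the set of gains in $[-2,-1]$ at which $H(x)$ has fewer than $\varepsilon N$ eigenvalues in $[-g,g]$ has Lebesgue measure tending to zero in probability.*

## IV. The resolvent of the Hessian

The configurations we study depend on $W$ in an unknown way. We therefore need a resolvent estimate that holds for all configurations at once.

**Lemma 4.** *Almost surely, $\|W\|_{\rm op}\le3$ for large $N$, and the following holds for every $z\in\mathbb C_+$ and every sequence $x$ with bounded $\|x\|$ whose spin distributions converge to a law $\mu$. Put*

$$G=(\operatorname{diag}f'(x)-W-z)^{-1},\qquad A=G-\operatorname{diag}\frac1{f'(x)-z-s(z)}.$$

*Then $N^{-1}\sum_{i,j}|A_{ij}|^4\to0$. In particular, the spectral distribution of $H(x)$ converges to $\rho$.*

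For real $\chi$, write $R=1/(f'-\chi)$ and $\kappa=\int R^2d\mu$. The inequality $\kappa<1$ is the replicon condition of [3].

**Lemma 5.** *(a) If $\mu$ is stable, then $0<\chi\le1$, $s(i\eta)\to\chi$ as $\eta\downarrow0$, and $\chi=\int R\,d\mu$.*

*(b) The law $\mu$ is rigid if and only if some real $\chi$ satisfies*

$$\min_\Sigma f'>\chi,\qquad \chi=\int R\,d\mu,\qquad\kappa<1.\tag{5}$$

*This $\chi$ is then the susceptibility, and $\chi\le\sqrt\kappa<1$.*

*(c) If $a\le-1$ and $\mu$ is not soft, then $\mu$ is rigid.*

These lemmas are proved in Appendices A and B.

## V. Response of a rigid state to the couplings

In Secs. V A and V B, a Lipschitz algorithm reaches a rigid state $\mu$, and we assume that

$$y\text{ is strictly increasing on }\Sigma.\tag{6}$$

Let $Z,Z^1,Z^2,\dots$ be independent copies of $W$, and write $\bar\tau=\sqrt{1-\tau^2}$.

### A. The state cannot jump

The Lipschitz constant of the algorithm may be very large. We first show that its response to fresh noise is nevertheless bounded by a constant. The use of many perturbed copies to avoid exceptional directions, and of an intermediate value argument, follows [8]. The new difficulty is that a few spins may move a long way. The next lemma, proved in Appendix C, lets us ignore their curvature altogether.

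**Lemma 6.** *Given $0<K_0<K_1$ and $g>0$, there are $k\in\mathbb N$ and $\beta>0$ such that the following holds with probability tending to one. For all $M\in[K_0,K_1]^N$, all unit vectors $v^1,\dots,v^k$ with $|\langle v^j,v^l\rangle|\le1/k$ for $j\ne l$, and all sets $S_j$ with $|S_j|\le\beta N$,*

$$\frac1k\sum_{j}\Big[\langle v^j,Wv^j\rangle-\frac1N\sum_{i\notin S_j}M_i(v^j_i)^2\Big]\le\frac1N\sum_i\frac1{M_i}+g.$$

**Proposition 7.** *There is $C_1$ such that, for all small $\tau$,*

$$\limsup_N\mathbb E\|x(\bar\tau W+\tau Z)-x(W)\|^2\le C_1\tau^2.$$

*Proof. Choice of constants.* The secant slope of $f$ is $\bar f(u,u')=u^2+uu'+u'^2-a$. On $\Sigma\times\Sigma$ it exceeds $\chi$, by (6) off the diagonal and by (5) on it. Since $\bar f$ is coercive, its minimum there also exceeds $\chi$.

The function

$$h(\omega)=\omega-\int\frac{d\mu}{f'-\omega}\tag{7}$$

has $h(\chi)=0$ and $h'(\chi)=1-\kappa>0$. Choose $\omega_*\in(\chi,\min_{\Sigma\times\Sigma}\bar f)$ with $5g:=h(\omega_*)>0$. On $\Sigma$ put $M=\min(f'-\omega_*,K_1)$, with $K_1$ so large that

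$$\int M^{-1}d\mu\le\omega_*-4g.$$

By continuity and coercivity, there is $\theta>0$ such that

$$\bar f(u',u'')\ge\omega_*+M(u)-g\quad\text{if }u\in\Sigma,\ |u'-u|\le\theta,\ |u''-u|\le\theta.\tag{8}$$

Take $k$ and $\beta$ from Lemma 6, with $K_0=\min_\Sigma f'-\omega_*$, and set $d_0=\beta\theta^2/3$.

*Perturbed copies.* Let $W^j=\bar\tau W+\tau Z^j$, $x^j=x(W^j)$, $x=x(W)$ and $d_N(\tau)=\mathbb E\|x^1-x^2\|^2$. The Hermite expansion of $x$ gives summable coefficients $c_n\ge0$ with

$$\mathbb E\|x^1-x\|^2=2\sum_nc_n(1-\bar\tau^{\,n})\le2\sum_nc_n(1-\bar\tau^{\,2n})=d_N(\tau).\tag{9}$$

In particular, $d_N$ is continuous and $d_N(0)=0$. We claim that, for a constant $C_1$,

$$\tau_N\to\tau\ \text{ and }\ d_N(\tau_N)\to d\in(0,d_0]\quad\Longrightarrow\quad d\le C_1\tau^2.\tag{10}$$

To prove this, use $2k$ copies with parameter $\tau_N$. A hat denotes coordinatewise projection to a nearest point of $\Sigma$. By (2), each output moves by $o(1)$ in $\|\cdot\|_4$ under this projection. By Hölder's inequality, its gradient remains $o(1)$ in $\|\cdot\|_{4/3}$.

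Let $v^j=\hat x^{2j-1}-\hat x^{2j}$. Concentration and exchangeability give, in probability,

$$\|v^j\|^2\to d,\qquad\langle v^j,v^l\rangle\to0\ \ (j\ne l),\qquad\langle v^j,\mathbf 1\rangle\to0.$$

Let $S_j$ be the set of sites where $\hat x^{2j-1}$ or $\hat x^{2j}$ differs from $\hat x$ by more than $\theta$. By (9) and concentration, $|S_j|\le\beta N$ with high probability.

Subtract the stationarity equations of the two copies and pair the result with $v^j$. Since $\|W^j-W\|_{\rm op}\le6\tau_N$ with high probability,

$$\frac1N\sum_i\bar f(\hat x_i^{2j-1},\hat x_i^{2j})(v_i^j)^2\le\langle v^j,Wv^j\rangle+C\tau_N\|v^j\|+o(1).$$

Use $\bar f\ge\omega_*$ on $S_j$ and (8) elsewhere. The left side is then at least

$$(\omega_*-g)\|v^j\|^2+\frac1N\sum_{i\notin S_j}M(\hat x_i)(v_i^j)^2.$$

Divide by $\|v^j\|^2$, average over $j$, and apply Lemma 6. In the limit,

$$\omega_*-g\le(\omega_*-4g)+g+C\tau/\sqrt d .$$

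This proves (10) with $C_1=(C/2g)^2$.

*Conclusion.* Suppose that $C_1\tau^2<d_0$ and $\limsup d_N(\tau)>C_1\tau^2$. Pick $d\in(C_1\tau^2,d_0]$ below this limit superior. By continuity, $d_N(\tau_N)=d$ for some $\tau_N\le\tau$ along a subsequence, which contradicts (10). Now apply (9). ∎

### B. The cavity field is Gaussian

**Proposition 8.** *Under $\mu$, the field $y$ has law $\mathcal N(J_0m,q)$.*

*Proof.* Fix a small $\tau$. Put $W'=\bar\tau W+\tau Z$, $x'=x(W')$, $\delta=x'-x$ and $D=\operatorname{diag}f'(x)$. By Proposition 7 and concentration, $\|\delta\|\le C\tau$ with high probability.

*Linear response.* Let $p=p(W)$ be a vector with $\|p\|\le C$. Let $B=\operatorname{diag}b(x)$, with $b$ bounded and continuous. We claim that

$$\lim_{\tau\to0}\limsup_N\Big|\frac1\tau\mathbb E\langle\delta,BZp\rangle-\mathbb E\langle p,x\rangle\int bR\,d\mu\Big|=0.\tag{11}$$

Subtracting the two stationarity equations gives, with high probability,

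$$(D-W)\delta=\tau Zx-\delta^2(2x+x')+r,\qquad\|r\|\le C\tau^2+o(1).$$

The remainder $r$ collects $\tau Z\delta$, $(\bar\tau-1)Wx'$, the two gradients and $J_0\langle\mathbf 1,\delta\rangle\mathbf 1$. By (2) and interpolation, $\|\delta\|_4\le\|\delta\|^{1/4}\|\delta\|_6^{3/4}\le C\tau^{1/4}$. Hence

$$\|\delta^2(2x+x')\|_{12/11}\le\|\delta\|\,\|\delta\|_4\,\|2x+x'\|_6\le C\tau^{5/4}.$$

Let $G=(D-W-i\eta)^{-1}$ and $w=GBZp$. The pairing is bilinear and $G$ is symmetric, so $\langle\delta,BZp\rangle=\langle(D-W-i\eta)\delta,w\rangle$. Therefore

$$|\langle\delta,BZp\rangle-\tau\langle Zx,w\rangle|\le C\tau^{5/4}\|w\|_{12}+\big(C\eta\tau+C\tau^2+o(1)\big)\|w\|.\tag{12}$$

The left side has bounded second moment, so the exceptional event contributes $o(1)$ to its mean.

Given $W$, the vector $Zp$ is Gaussian with covariance at most $2\|p\|^2I$. Thus $\mathbb E\|w\|_{12}\le C/\eta$. By Lemma 4 and rigidity,

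$$\limsup_N\mathbb E\|w\|^2\le C\int\frac{d\rho(\lambda)}{\lambda^2+\eta^2}\le C .$$

Also $\mathbb E[(Zp)(Zx)^T\mid W]=\langle p,x\rangle I+xp^T/N$, so

$$\mathbb E[\langle Zx,w\rangle\mid W]=\langle p,x\rangle\,N^{-1}\operatorname{tr}(GB)+O(1/N\eta).$$

By Lemma 4, the normalized trace tends to $\int b\,(f'-i\eta-s(i\eta))^{-1}d\mu$. This tends to $\int bR\,d\mu$ as $\eta\to0$. Taking $\eta=\tau^{1/8}$ in (12) proves (11).

*Integration by parts.* Let $\psi\in C_c^\infty(\mathbb R)$. The matrix $Z$ is independent of $W$. It also equals $\tau W'+\bar\tau Z'$, where $Z'=\bar\tau Z-\tau W$ is independent of $W'$. Consequently

$$\tau\,\mathbb E\langle\psi(x),Wx\rangle=\mathbb E\big[\langle\psi(x'),Zx'\rangle-\langle\psi(x),Zx\rangle\big].$$

With $\delta\psi=\psi(x')-\psi(x)$, the bracket equals

$$\langle\delta\psi,Zx\rangle+\langle\delta,Z\psi(x)\rangle+\langle\delta\psi,Z\delta\rangle.$$

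The last term has mean $O(\tau^2)+o(1)$. In the first term, $|\delta\psi-\psi'(x)\delta|\le C|\delta|^{3/2}$. Replacing $\delta\psi$ by $\psi'(x)\delta$ thus costs at most $C\|\delta\|^{3/2}\|Zx\|_4$, which has mean $O(\tau^{3/2})+o(1)$.

Apply (11) with $(b,p)=(\psi',x)$ and with $(b,p)=(1,\psi(x))$. Letting $N\to\infty$ and then $\tau\to0$ gives

$$\lim_N\mathbb E\langle\psi(x),Wx\rangle=q\int\psi'R\,d\mu+\chi\int u\,\psi\,d\mu.$$

By stationarity, the left side equals $\int\psi\,(f-J_0m)\,d\mu$.

Finally take $\psi=\varphi\circ y$ with $\varphi\in C_c^\infty$. Since $y'R=1$,

$$\int(y-J_0m)\,\varphi(y)\,d\mu=q\int\varphi'(y)\,d\mu.$$

This is Stein's characterization of $\mathcal N(J_0m,q)$. ∎

### C. Proof of Theorem 1

*Suppose that (6) fails.* Then $a_{\rm eff}>0$, and so $a>-\chi>-1$. By (5), $\Sigma$ lies in the two half-lines $3u^2>a_{\rm eff}$, and $y$ increases on each of them. Thus $\Sigma$ meets both, and the edges of its gap satisfy $y(x_+)\le y(x_-)$. Dividing by $x_+-x_-$ gives $x_+^2+x_+x_-+x_-^2\le a_{\rm eff}$, which is (4).

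*Suppose that (6) holds.* Then $y$ is Gaussian by Proposition 8.

If $q=0$, then $\mu=\delta_0$ and $\rho$ is the semicircle law centered at $-a$. Rigidity means $a<-2$, and (5) gives $a_{\rm eff}<-1$.

If $q>0$, the closed set $y(\Sigma)$ is all of $\mathbb R$. Since $y$ is strictly increasing on $\Sigma$, the set $\Sigma$ is unbounded on both sides and has no gaps. So $\Sigma=\mathbb R$, and (5) at $u=0$ gives $a_{\rm eff}<0$.

The spin is now an odd function of $y$ with derivative $R$. The Gaussian Poincaré inequality gives $q-m^2\le q\kappa<q$, so $m\ne0$.

Let $\ell=J_0m/\sqrt q$ and $Y=y/\sqrt q=\xi+\ell$, with $\xi$ standard normal. Every odd function $\psi$ satisfies $\mathbb E\psi(Y)=\mathbb E[\psi(Y)\tanh(\ell Y)]$. Apply this to the spin and to $\tanh(\ell\,\cdot)$. Together with the Cauchy–Schwarz inequality, it gives

$$m^2\le q\,\mathbb E\tanh^2(\ell Y)=q\,\mathbb E\big[\tanh(\ell\xi+\ell^2)-\tanh(\ell\xi)\big].$$

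Hence $\ell\ne0$, and the right side is less than $q\ell^2=J_0^2m^2$. Thus $J_0>1$.

It remains to bound $b=-a_{\rm eff}$, and we may assume $b\le1$. Since $a<0$, (2) gives $q\le J_0+3$. On the event $|Y|\le b^{3/2}/\sqrt{J_0+3}$ we have $|u|\le\sqrt b$, and hence $R\ge1/(4b)$. Using $|\ell|\le J_0$,

$$1>\kappa\ge\frac1{16b^2}\cdot\frac{2b^{3/2}\,e^{-(J_0+1)^2/2}}{\sqrt{2\pi(J_0+3)}}.$$

This says that $b>b_0$. ∎

## VI. Rigidity at the lowest reachable energy

### A. Existence of optimal states

Let $\Lambda=|a|+4+J_0$. When $\|W\|_{\rm op}\le3$, the function $v\mapsto e(v)+\frac\Lambda2\|v-x\|^2$ is $1$-strongly convex. Its minimizer $x^+$ satisfies

$$F(x^+)=\Lambda(x-x^+),\qquad\|x^+-x\|\le\|F(x)\|,\qquad e(x^+)+\tfrac\Lambda2\|x^+-x\|^2\le e(x).\tag{13}$$

For bounded $\|x\|$, both $x^+$ and the minimum value are Lipschitz in $(x,W)$. So $x^+$ is a Lipschitz algorithm whenever $x$ is, and the minimum value concentrates.

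It follows that if $e(x)\le E$ with probability bounded below, then $e(x^+)\le E+o(1)$ with high probability. An upper bound on the energy also bounds $\|x^+\|$. Letting $E\downarrow e_{\rm alg}$ along a diagonal sequence, we obtain a Lipschitz algorithm with $e(x)\to e_{\rm alg}$.

Apply (13) once more. The energy cannot drop by a constant, so $\|F(x^+)\|\to0$. Any limiting spin distribution of $x^+$ is an optimal state.

### B. Two ways to lower the energy

Let $\tilde x$ be $x$ clipped to $[-\log N,\log N]$, and let $H_0=\operatorname{diag}f'(\tilde x)-W$. We consider displacements

$$w=\operatorname{Re}(G\sigma),\qquad G=(H_0-z)^{-1},\qquad\sigma_i=\zeta_i\,c(x_i).\tag{14}$$

Here $z\in\mathbb C_+$, the function $c$ is bounded, Lipschitz and complex valued, and the $\zeta_i$ are i.i.d., bounded and centered.

**Proposition 9.** *Suppose that $\mu$ is not stable, or that it is stable and $\mu(u^2<a_{\rm eff})>0$. Then there are $c_0>0$ and a displacement (14), both depending only on $\mu$ and $a$, with the following property. For every sequence $W$ as in Lemma 4, and every sequence $x$ with $\|F(x)\|\to0$ and limiting spin distribution $\mu$,*

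$$\limsup_N\mathbb E_\zeta\big[e(x+w)-e(x)\big]\le-2c_0.$$

The proof is in Appendix D. In the first case, $w$ follows directions of negative curvature, as in Subag's algorithm [12]. In the second, it moves a sparse random set of spins to their other well and lets the remaining spins relax.

### C. Proof of Theorem 2

No displacement lowers the energy of a global minimum. By Proposition 9, limits of global minima are therefore stable and satisfy $u^2\ge a_{\rm eff}$ on $\Sigma$.

Now suppose that an optimal state violated one of these two properties. Pass to a subsequence along which the convergences in its definition hold almost surely. The energy is bounded below, so Proposition 9 gives $e(x+w)\le e(x)-c_0$ with probability bounded away from zero.

Each row of $G$ has Euclidean norm at most $1/\operatorname{Im}z$. By Hoeffding's inequality, $\max_i|(G\sigma)_i|\le\log N$ with probability tending to one. We can therefore fix $\zeta$ so that both probability statements hold over $W$ alone.

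On the set where the entrywise bound holds, use the identity

$$G\sigma-G'\sigma'=G'\big[(H_0'-H_0)G\sigma+\sigma-\sigma'\big],$$

in which primes refer to a second matrix $W'$. It gives

$$\|w-w'\|\le C(\log N)^2\|x-x'\|+C\|W-W'\|_F.$$

So $x+w$ is a Lipschitz algorithm whose energy is below $e_{\rm alg}-c_0/2$ with probability bounded away from zero. This contradicts the definition of $e_{\rm alg}$.

Finally, assume $2a+\chi>0$, that is, $2a_{\rm eff}>\chi$. On $\Sigma$ we have $f'-\chi=3u^2-a_{\rm eff}\ge2a_{\rm eff}>0$. By Lemma 5(a),

$$\kappa\le\frac1{2a_{\rm eff}}\int R\,d\mu=\frac{\chi}{2a_{\rm eff}}<1.$$

Lemma 5(b) shows that $\mu$ is rigid. If $\mu$ is optimal, it is reachable, so Theorem 1(ii) applies. Combining (4) with $|x_\pm|\ge\sqrt{a_{\rm eff}}$ gives $x_+=-x_-=\sqrt{a_{\rm eff}}$. ∎

## VII. Annealed dynamics in the soft phase

*Proof of Corollary 3.* For $J_0\le1$ and $a\in[-2,-1]$, neither case of Theorem 1 is possible. By Lemma 5(c), every reachable state is soft.

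(a) Suppose the statement fails for some $g$. Then there are $\varepsilon_n\to0$, gains $a_n\to a$, and algorithms for which the event has probability bounded below along a subsequence. By (2), we may project all outputs onto one fixed ball.

Fix $n$. The quantity $\|x^+-x\|$ concentrates, and by (13) it is at most $\varepsilon_n$ on the event. With high probability, then, $\|x^+-x\|\le2\varepsilon_n$ and $\|F(x^+)\|\le2\Lambda\varepsilon_n$. Let $\mu_n$ be a limiting spin distribution of $x$. By Lemma 4, its spectrum satisfies $\rho_n((-g,g))\le\varepsilon_n$.

Take a limit point $\mu$ of the $\mu_n$. A diagonal sequence of the algorithms $x^+$ reaches $\mu$ at gain $a$. Uniqueness in (3) gives $\rho_n\to\rho$, so $\rho((-g,g))=0$. This contradicts softness.

(b) Work on the event $\|W\|_{\rm op}\le3$. The cubic term keeps $\|x(t)\|$ bounded. Since $u^3$ is increasing, two trajectories obey

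$$\frac d{dt}\|x-x'\|\le C\|x-x'\|+C\|W-W'\|_F.$$

The run lasts a time $O(1/\dot a)=o(\log N)$. The configuration at each gain is therefore the output of a Lipschitz algorithm.

Moreover, $de/dt=-\|F\|^2-\dot a\|x\|^2/2$, so $\int\|F\|^2da\le C\dot a\to0$. The gains with $\|F\|>\varepsilon$ thus have vanishing measure. For the remaining gains, integrate (a) over $a$ and use dominated convergence. ∎

## VIII. Outlook

The convexity criterion of [3] constrains every Lipschitz algorithm, whether or not it approaches a ground state. Outside the replica symmetric phase, a reachable stable state has soft modes, or else it has double wells with arbitrarily small or negative flipping cost. For $a\ge0$, the second alternative occurs with a gapped Hessian.

Several points remain open. We do not locate the gain at which a rigid glass first becomes reachable. For $J_0\le1$ our results confine it to $[-1,0]$, consistent with the replica value of about $-0.45$ for ground states [2]. We do not show that gradient descent itself becomes rigid, since Theorem 2 concerns optimal algorithms. We also do not decide whether the rigid minima that Theorem 1 makes unreachable exist in the landscape. Finally, it would be natural to extend the obstruction to low-degree polynomials and to the Wishart planted ensemble.

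## Appendix A: Proof of Lemma 4

Set $|A|_4=(N^{-1}\sum_{i,j}|A_{ij}|^4)^{1/4}$. This norm is at most $\|A\|_{\rm op}$, and at most $N^{-1/4}\|A\|_F$.

Fix $z$ and a deterministic real diagonal matrix $D$. Put

$$G=(D-W-z)^{-1},\qquad s_D=N^{-1}\mathbb E\operatorname{tr}G,\qquad A_D=G-(D-z-s_D)^{-1}.$$

All constants below depend only on $\operatorname{Im}z$.

The map $W\mapsto G$ is Lipschitz in the Frobenius norm. By (1), $\mathbb E|G_{ij}-\mathbb EG_{ij}|^4\le C/N^2$. Conjugating $W$ by diagonal sign matrices shows that $\mathbb EG_{ij}=0$ for $i\ne j$. Gaussian integration by parts gives

$$(D_i-z)\,\mathbb EG_{ii}=1+N^{-1}\mathbb E\big[G_{ii}\operatorname{tr}G+(G^2)_{ii}\big].$$

Hence

$$\mathbb EG_{ii}=(D_i-z-s_D)^{-1}+O(1/N),\tag{A1}$$

and so $\mathbb E|A_D|_4\le CN^{-1/4}$.

The function $|A_D|_4$ is $CN^{-1/4}$-Lipschitz in $W$. By (1), it exceeds any fixed $\varepsilon$ with probability at most $\exp(-c\varepsilon^2N^{3/2})$ for large $N$. There are only $e^{O(N\log N)}$ diagonal matrices with entries in $N^{-1}\mathbb Z\cap[-N^2,N^2]$, and rounding to this grid changes $A_D$ by $O(1/N)$. By the Borel–Cantelli lemma, almost surely $|A_D|_4\to0$ uniformly over $\|D\|_{\rm op}\le N^2$. Continuity extends this from a countable dense set of $z$ to all $z$.

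These matrices include $D=\operatorname{diag}f'(x)$ when $\|x\|$ is bounded. Averaging (A1) over $i$ shows that every limit point of $s_D$ solves (3), so $s_D\to s(z)$. The last assertion follows by taking the trace, since the term $J_0\mathbf 1\mathbf 1^T/N$ has rank one. ∎

## Appendix B: Proof of Lemma 5

Let $\omega(z)=z+s(z)$, so that $h(\omega(z))=z$ with $h$ as in (7). The imaginary part of (3) reads

$$\int\frac{d\mu}{|f'-\omega(z)|^2}=\frac{\operatorname{Im}s}{\operatorname{Im}z+\operatorname{Im}s}<1.\tag{B1}$$

In particular $|s|<1$, so $\rho$ has no atoms.

(a) Monotone convergence in $\operatorname{Re}s(i\eta)=\int\lambda(\lambda^2+\eta^2)^{-1}d\rho$ gives $\chi\le1$. Dominated convergence then gives $s(i\eta)\to\chi$. By (B1), the integrand in (3) is bounded in $L^2(\mu)$, so we may pass to the limit there.

(b) Suppose $\mu$ is rigid. Then $\omega$ is analytic near $(-\infty,0]$. It is real on this half-line, has $\omega'>0$ there, and maps it onto $(-\infty,\chi]$. Its local inverses continue $h$ across $(-\infty,\chi]$ with real values. By Stieltjes inversion, the law of $f'$ has no mass near that half-line. Finally, $h(\chi)=0$ and $1-\kappa=h'(\chi)=1/\omega'(0)>0$.

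Conversely, assume (5). Then $h$ is analytic near $(-\infty,\chi]$, has $h'\ge1-\kappa>0$ there, and maps it onto $(-\infty,0]$. Let $\tilde\omega$ be a local inverse. For nearby $z\in\mathbb C_+$, the number $\tilde\omega(z)-z=\int(f'-\tilde\omega(z))^{-1}d\mu$ lies in $\mathbb C_+$ and solves (3). It therefore equals $s(z)$. So $s$ continues across $(-\infty,0]$ with real values and $s(0)=\chi$, and $\rho$ has no mass near that half-line.

(c) Put $\chi=s(0)\in\mathbb R$. By (B1) and Fatou's lemma, $\kappa\le s'(0)/(1+s'(0))<1$. As in (a), $\chi=\int R\,d\mu$, so $|\chi|<1$. Since $f'\ge-a\ge1$, condition (5) holds. ∎

## Appendix C: Proof of Lemma 6

We use the Sudakov–Fernique inequality [15]. It states that if two Gaussian processes have equal means, and the first has smaller increment variances, then the first has the smaller expected supremum.

Fix $M$. For unit vectors $v$ and $v'$,

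$$\operatorname{Var}\big(\langle v,Wv\rangle-\langle v',Wv'\rangle\big)=\frac4N\big(1-\langle v,v'\rangle^2\big)\le\frac8N\big(1-\langle v,v'\rangle\big).$$

The right side is the increment variance of $2\langle\xi,v\rangle$, where $\xi\sim\mathcal N(0,I)$.

Off $S$, use $2\xi_iv_i-M_iv_i^2\le\xi_i^2/M_i$. On $S$, use $\|\xi1_S\|\le\beta^{1/4}\|\xi\|_4$. This gives

$$\mathbb E\sup_{v,S}\Big[\langle v,Wv\rangle-\frac1N\sum_{i\notin S}M_iv_i^2\Big]\le\frac1N\sum_i\frac1{M_i}+3\beta^{1/4}.$$

Choose $\beta$ with $3\beta^{1/4}\le g/3$.

The supremum of the $k$-term average in the lemma has no larger mean. It also concentrates more strongly, an idea due to Subag [11]. Indeed, its Lipschitz constant is at most

$$\sup\Big\|\frac1{kN}\sum_jv^j(v^j)^T\Big\|_F\le\sqrt{2/k}.$$

By (1), it exceeds its mean by $g/3$ with probability at most $e^{-Nkg^2/72}$.

Finally, $[K_0,K_1]^N$ has a net of at most $C^N$ points, with $C=C(K_0,K_1,g)$, that approximates the difference of the two sides within $g/3$. A union bound finishes the proof when $k$ is large. ∎

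## Appendix D: Proof of Proposition 9

For any matrix $A$, expanding the fourth moment gives

$$\mathbb E_\zeta\|A\sigma\|_4^4\le C(\mathbb E\zeta_1^2)^2\|A\|_{\rm op}^4+C\,\mathbb E\zeta_1^4\,|A|_4^4.\tag{D1}$$

By (2), $\|x^2-\tilde x^2\|\to0$, and $\tilde x$ also has limiting distribution $\mu$. Expand the quartic energy exactly and use $J_0\ge0$. This gives

$$\mathbb E_\zeta[e(x+w)-e(x)]\le\mathbb E_\zeta\Big[\tfrac12\langle w,H_0w\rangle+\langle x,w^3\rangle+\tfrac14\|w\|_4^4\Big]+o(1).\tag{D2}$$

*Unstable states.* Take uniform signs $\zeta_i$, $c=-i\varepsilon$ and $z=\lambda_0+i\eta$. Then $w=\varepsilon(\operatorname{Im}G)\zeta$. By Lemma 4 and (D1), the limit superior of (D2) is at most

$$\frac{\varepsilon^2}2\int\frac{\lambda\eta^2}{((\lambda-\lambda_0)^2+\eta^2)^2}\,d\rho(\lambda)+O_\eta(\varepsilon^3).$$

The measure $\rho$ charges some compact interval $I\subset(-\infty,0)$. For each small $\eta$ there is $\lambda_0\in I$ with $\rho([\lambda_0-\eta,\lambda_0+\eta])\ge c'\eta$. This interval contributes at most $-c''/\eta$ to the integral, while positive $\lambda$ contribute $O(\eta^2)$. Fix $\eta$ small, and then $\varepsilon$ small.

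*Stable states.* Let $\zeta_i+\varepsilon$ be Bernoulli with mean $\varepsilon$. Take $z=i\eta$, $\omega=z+s(z)$ and $c=(f'-\omega)\Delta$, where $\Delta\in C_c^\infty$ is real. With $A$ as in Lemma 4 for $\tilde x$, we have for large $N$

$$G\sigma=v+A\sigma,\qquad v_i=\zeta_i\Delta(x_i).$$

Lemma 4 and (D1) give $\limsup\mathbb E_\zeta\|A\sigma\|_4^4\le C_\eta\varepsilon^2$. Also $\mathbb E_\zeta\|v\|_p^p\le C\varepsilon$ for $p=3,4$, and $x$ is bounded on the support of $v$.

By Hölder's inequality, replacing $w$ by $v$ in the cubic and quartic terms of (D2) costs $O_\eta(\varepsilon^{7/6})$. The worst term is bounded by $C\|v\|_3^2\|A\sigma\|_3$. These two terms therefore contribute

$$\varepsilon\int\Big(u\Delta^3+\frac{\Delta^4}{4}\Big)d\mu+O_\eta(\varepsilon^{7/6}).$$

For the quadratic term, the real part of $(H_0-i\eta)G\sigma=\sigma$ gives

$$\langle w,H_0w\rangle\le\langle w,\operatorname{Re}\sigma\rangle+\eta\|G\sigma\|^2.$$

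Since $\eta G^*G=\operatorname{Im}G$, the mean of the right side involves only diagonal entries of $G$. By Lemma 4 it converges to

$$\varepsilon(1-\varepsilon)\int(f'-\operatorname{Re}\omega+\operatorname{Im}\omega)\,\Delta^2\,d\mu.$$

By Lemma 5(a), $\omega\to\chi$ as $\eta\to0$. The total coefficient of $\varepsilon$ then tends to

$$\int\Big[\frac{f'-\chi}{2}\Delta^2+u\Delta^3+\frac{\Delta^4}4\Big]d\mu=\int\frac{\Delta^2}4\Big[(\Delta+2u)^2+2(u^2-a_{\rm eff})\Big]d\mu.$$

By assumption, $\Sigma$ contains a point $u_0$ with $u_0^2<a_{\rm eff}$. For some nonzero constant $\Delta_0$ close to $-2u_0$, the last bracket with $\Delta=\Delta_0$ is negative on an open interval $I$ around $u_0$. Let $\Delta$ be a smooth approximation of $\Delta_01_I$, close enough that the integral is negative. Fix $\eta$ small, and then $\varepsilon$ small. ∎
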